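\documentclass[5p,times,twocolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Quota and population monotonicity are incompatible for four states
and nine seats: a three-profile proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An apportionment rule rounds proportional shares to whole seats. It
satisfies quota if every share is rounded to a neighboring integer, and it
is population monotone if no seat ever moves from a weakly growing state to
a weakly shrinking one. Varshney recently proved, with no further
assumptions, that no deterministic rule for four states has both
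properties. His proof links thirteen profiles at four house sizes through a
system of Boolean implications. We give a two-paragraph proof that examines
three profiles in succession, all with nine seats. It therefore also
settles the fixed-house version that he left open. The argument extends to
every house size $h\ge9$, and to rules that guarantee one seat per state
when $h\ge24$. We also show that, with four states, examining only two
profiles cannot force a contradiction, even if the second is chosen in
response to the allocation at the first.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Apportionment divides the seats of a legislature among states according to
their populations. Exact shares are rarely integers, so they must be
rounded, and two demands on the rounding have shaped the subject
\cite{balinski2001fair}. Quota asks that each state receive the floor or
the ceiling of its share. Population monotonicity asks that seats not move
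against the direction of population change. Hamilton's largest-remainder
rule meets the first demand, and divisor methods meet the second.

Balinski and Young \cite{balinski2001fair} showed that the two demands
conflict. Their proof and its variants \cite{robinson2010mathematical} use
order preservation, under which a larger state never has fewer seats than a
smaller one. G\"olz, Peters, and Procaccia \cite{golz2025lottery} removed
this assumption by an argument with five states. For three states there is
no conflict, as Webster's method shows \cite{balinski1980webster}. Varshney
\cite{varshney2026quota} proved the impossibility in the remaining case of
four states. After fixing one of three symmetric cases, he compares
eighteen pairs among thirteen profiles and obtains contradictory relations
among three Boolean variables. We know of no other proof for four states
that is free of auxiliary assumptions.

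This note gives a direct proof of Varshney's theorem, with three
advantages.
\begin{enumerate}
\item It uses three profiles and two comparisons. Each of the first two
profiles identifies a state that receives no seat. The third gives one of
those two states a seat while a large state loses one.
\item The house always has nine seats. The theorem thus holds even if
monotonicity is required only between equal house sizes, a case left open
in \cite{varshney2026quota}.
\item The number of profiles examined is the least possible
(Proposition~\ref{prop:two}).
\end{enumerate}

Several ingredients come from the earlier proofs. G\"olz et al.\
\cite{golz2025lottery} hold the population of one large state fixed, apply
the pigeonhole principle to equal small states, and look for a transfer
between states of unchanged population. We do the same. The small-state
quotas $(\frac23,\frac23,\frac23)$ and $(1,\frac12,\frac12)$ of our first
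two profiles both occur in \cite{varshney2026quota}. The new step is to put
these two patterns on a common scale and merge them into a single third
profile.

\section{Model and a transfer rule}

We work in the model of \cite{golz2025lottery,varshney2026quota}. The
states are $1,2,3,4$. An input consists of a population profile
$p\in\mathbb{Z}_{>0}^4$ and a house size $h\in\mathbb{Z}_{>0}$. A
deterministic \emph{apportionment solution} $f$ assigns to each input an
allocation $f(p,h)\in\mathbb{Z}_{\ge0}^4$ whose entries sum to $h$. The
\emph{standard divisor} and the \emph{standard quotas} of the input are
\[
 d=\frac{p_1+p_2+p_3+p_4}{h},\qquad q_s=\frac{p_s}{d}.
\]
A \emph{quota allocation} gives each state $s$ either $\lfloor q_s\rfloor$
or $\lceil q_s\rceil$ seats, and $f$ satisfies \emph{quota} if it always
returns one. A state with an integer quota then receives exactly that many
seats.

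Two inputs $(p,h)$ and $(p',h')$ form a \emph{population paradox} if there
are distinct states $u,v$ with
\begin{equation}
\begin{aligned}
 p_u'&\ge p_u, & f_u(p',h')&<f_u(p,h),\\
 p_v'&\le p_v, & f_v(p',h')&>f_v(p,h).
\end{aligned}
\label{eq:paradox}
\end{equation}
The order of the two inputs is immaterial, since reversing it only
exchanges $u$ and $v$.

\begin{definition}[Population monotonicity]
A solution is \emph{population monotone} if no two inputs, with equal or
different house sizes, form a population paradox.
\end{definition}

As in \cite{golz2025lottery,varshney2026quota}, the impossibility proof
needs only the equality case of \eqref{eq:paradox}.

\begin{lemma}[Transfer rule]\label{lem:transfer}
If two states keep their populations from one input to another, while one
of them loses seats and the other gains seats, then the inputs form a
population paradox.
\end{lemma}

\begin{proof}
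In \eqref{eq:paradox}, let $u$ be the state that loses and $v$ the state
that gains.
\end{proof}

\section{A three-profile impossibility proof}

\begin{theorem}\label{thm:main}
For four states, every deterministic apportionment solution violates quota
or population monotonicity. This remains true if both axioms are imposed
only on inputs with house size $9$.
\end{theorem}

\begin{proof}
Let $h=9$ and suppose that $f$ satisfies quota at this house size. We use
the following profiles. The names $i,j,k$ are assigned to states $1,2,3$ in
the course of the proof.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}cccc@{}}
\toprule
Profile & $(p_i,p_j,p_k,p_4)$ & $d$ & $(q_i,q_j,q_k,q_4)$\\
\midrule
$X$ & $(4,4,4,42)$  & $6$ & $(\frac23,\frac23,\frac23,7)$\\
$Y$ & $(6,3,3,42)$  & $6$ & $(1,\frac12,\frac12,7)$\\
$Z$ & $(4,3,14,42)$ & $7$ & $(\frac47,\frac37,2,6)$\\
\bottomrule
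\end{tabular}
\end{center}

\noindent\emph{Two states without a seat.}
At $X$, state~4 takes seven of the nine seats, so one of the other three
states has none. Call it $i$. Form $Y$ by giving $i$ population $6$ and the
other two small states population $3$. States $i$ and $4$ now take eight
seats, so one of the other two has none. Call it $j$, and call the
remaining state $k$.

\smallskip
\noindent\emph{The ninth seat.}
At $Z$, state $k$ takes two seats and state~4 takes six, so the ninth seat
goes to $i$ or $j$. If it goes to $i$, then from $X$ to $Z$ state $i$ gains
a seat and state~4 loses one, while their populations stay at $4$ and $42$.
If it goes to $j$, then from $Y$ to $Z$ state $j$ gains a seat and state~4
loses one, while their populations stay at $3$ and $42$. Either way,
Lemma~\ref{lem:transfer} gives a population paradox.
\end{proof}

No symmetry of $f$ is used. The profile $X$ does not depend on the names,
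$Y$ depends only on $i$, and $Z$ is formed after all three names are fixed.

The two corollaries in \cite{varshney2026quota} now hold at a single house
size. A \emph{relative} population paradox occurs when a state $u$ loses
seats and a state $v$ gains seats although $p_u'/p_u\ge p_v'/p_v$.

\begin{corollary}
Every deterministic four-state solution that satisfies quota has a relative
population paradox at house size $9$.
\end{corollary}

\begin{proof}
Both ratios equal $1$ in the paradox found above.
\end{proof}

\begin{corollary}
A randomly drawn four-state solution cannot almost surely satisfy both
quota and population monotonicity, even when restricted to house size $9$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, every realization violates one of the two
axioms.
\end{proof}

\section{Interpretation as rounding under a changing divisor}

This section explains the numbers and gives two complements. None of it is
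needed for Theorem~\ref{thm:main}.

At divisor $6$, state $i$ is refused a seat with quota $\frac23$, and state
$j$ is refused one with quota $\frac12$. These quotas sum to $\frac76$. The
divisor can therefore rise by a factor of $\frac76$ and still leave the two
states jointly entitled to a full seat. The same rise takes a full seat
from a state with quota $7$. State $k$ brings about the rise by growing,
and its integer quota keeps it out of the contest for the last seat.

The mechanism survives if the house is larger, or if every state must first
be given $m$ seats.

\begin{proposition}\label{prop:general}
Fix integers $m\ge0$ and $h\ge15m+9$. No deterministic four-state solution
satisfies both quota and population monotonicity on the inputs with house
size $h$ in which every standard quota exceeds $m$.
\end{proposition}

\begin{proof}
Put $n=h-3m-2$, $t=n+2m$, and $\delta=6+7/t$. The bound on $h$ says that
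$t\ge7(2m+1)$, so
\begin{equation}
 6<\delta\le 6+\frac{1}{2m+1}=\frac{12m+7}{2m+1}.
 \label{eq:delta}
\end{equation}
In the coordinate order $(i,j,k,4)$, take the integer profiles
\begin{align*}
 X&=t\,(6m+4,\ 6m+4,\ 6m+4,\ 6n),\\
 Y&=t\,(6m+6,\ 6m+3,\ 6m+3,\ 6n),\\
 Z&=t\,(6m+4,\ 6m+3,\ (m+2)\delta,\ 6n).
\end{align*}
Their standard divisors are $6t$, $6t$, and $\delta t$; for the last, use
$12m+7+6n=\delta t$ and $t+m+2=h$. Every quota is at least
$(6m+3)/\delta$, which exceeds $m$ by \eqref{eq:delta}.

Assume quota. At $X$, state~4 takes $n$ seats and the others share $3m+2$,
so one of them, $i$, has at most $m$. At $Y$, state~4 takes $n$ seats and
$i$ takes $m+1$. The other two share $2m+1$, so one of them, $j$, has at
most $m$.

At $Z$, we have $q_k=m+2$ and $q_i+q_j=(12m+7)/\delta\ge2m+1$. Hence
$q_4\le n-1$, and state~4 takes at most $n-1$ seats. This leaves at least
$2m+1$ seats for $i$ and $j$, so one of them has more than $m$.
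Lemma~\ref{lem:transfer} applies to $X,Z$ if that state is $i$, and to
$Y,Z$ if it is $j$.
\end{proof}

The five-state proof in \cite{golz2025lottery} examines one input and then,
depending on the allocation, reaches a paradox at a second. With four
states this is impossible. A \emph{Hamilton allocation} is a quota
allocation that rounds up the quotas with the largest fractional parts,
with ties broken arbitrarily.

\begin{proposition}\label{prop:two}
Let $a$ be a Hamilton allocation at a four-state input $(p,h)$. At every
four-state input $(p',h')$ there is a quota allocation that forms no
population paradox with $a$.
\end{proposition}

\begin{proof}
Let $q,q'$ be the quota vectors and $d,d'$ the standard divisors. Write
$x^+=\max\{x,0\}$ and
\[
 E=\sum_s(a_s-q_s)^+=\sum_s(q_s-a_s)^+.
\]
If either sum has at most one nonzero term, then $E<1$. Otherwise two
states are rounded up and two down. The four fractional parts then sum to
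$2$, and $E$ is the sum of the two smallest, so $E\le1$.

Let $U=\{s:p_s'\ge p_s\}$ and $D=\{s:p_s'\le p_s\}$. It suffices that no
state in $U$ lose seats, or that no state in $D$ gain seats. Put
\[
 \alpha=\sum_{s\in U}(a_s-q_s')^+,\qquad
 \beta=\sum_{s\in D}(q_s'-a_s)^+.
\]

Suppose $\alpha<1$, and let $S=\{s\in U:q_s'<a_s\}$. Then
$\lceil q_s'\rceil=a_s$ for $s\in S$, and the fractional parts of $q'$ on
$S$ sum to $|S|-\alpha>|S|-1$. The number of nonintegral quotas to be
rounded up is the sum of all the fractional parts. It is an integer, hence
at least $|S|$. Some quota allocation therefore rounds up all of $S$, and
under it no state in $U$ loses seats. If $\beta<1$, the same argument with
up and down exchanged, using the gaps $\lceil q_s'\rceil-q_s'$ in place of
the fractional parts, gives a quota allocation under which no state in $D$
gains seats.

Finally, suppose $\alpha,\beta\ge1$. If $d'\le d$, then $q_s'\ge q_s$ on
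$U$, so $1\le\alpha\le E\le1$. Equality means that $a$ rounds up two
states, both of which lie in $U$ and have $q_s'=q_s$. This forces $d'=d$.
Likewise, if $d'\ge d$, then $1\le\beta\le E\le1$. In that case $a$ rounds
down two states, both of which lie in $D$ and have $q_s'=q_s$, and again
$d'=d$. Thus $d'=d$, and both conclusions apply. Hence $q'=q$, and we may
use $a$ itself at $(p',h')$.
\end{proof}

\section{Conclusion and applications}

The four-state conflict between quota and population monotonicity comes
down to the inequality $\frac23+\frac12>1$. Three successively chosen
profiles expose it, and by Proposition~\ref{prop:two} two cannot.

For the design of institutions, Proposition~\ref{prop:general} addresses
the first two problems raised at the end of \cite{varshney2026quota}. With
$m=0$, it shows that fixing the size of the house at any $h\ge9$ does not
remove the conflict. With $m=1$ and $h\ge24$, it uses only inputs at which
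quota already gives every state a seat, so it covers systems with a
one-seat minimum. Both cases include a house of $435$ seats divided among
four states.

Some lower bound on a fixed house size is necessary: for $h=1$, always
giving the seat to state~1 satisfies both axioms. We do not claim that the
bounds $9$ and $24$ are the smallest possible.

\section*{AI usage disclosure}
The proofs and the text of this note were produced by an AI system, Claude.
No proof depends on a computer calculation.

\end{document}
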